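\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\MVT}{\mathrm{MVT}}
\newcommand{\CT}{\mathrm{CT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Sharp Limits on Extending the Matrix $t$-Distribution\\ to Rotatable Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy-tailed models for tensor data are usually built from a single latent scale, and at order two they do not reduce to the classical matrix $t$-distribution. Wang, Zhang and Mai used such a model in tensor response regression and remarked that no direct extension of the matrix $t$-distribution to higher orders seems to be available. We determine how close an extension can come among rotatable laws, that is, laws invariant under orthogonal transformations of each mode. Fix the order $M\ge3$ and any positive degrees of freedom, and let all dimensions tend to infinity. The smallest achievable total variation distance between a slice and the matrix $t$-distribution, in the worst orientation, converges to $1-\lfloor M^2/4\rfloor/\binom M2$. For three-way tensors this is $1/3$. The limit is attained by reshaping one matrix $t$ variable along a random bipartition of the modes. We also show that, once all dimensions are large enough, a rotatable tensor can have exact matrix $t$ slices for a prescribed set of mode pairs if and only if these pairs form a bipartite graph. The obstruction comes from the rigidity of the singular values.
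\end{abstract}

\noindent\textbf{Keywords:} Lower bound, Matrix $t$-distribution, Rotatable array, Spectral rigidity, Tensor analysis.

\section{Introduction}

Likelihood methods for tensor data need an error distribution that tolerates heavy tails and respects the operations performed on tensors. For vectors the usual choice is the multivariate $t$-distribution. For matrices there are two different choices. One divides a normal matrix by a random scalar. The other multiplies it by the inverse square root of a Wishart matrix, and gives the matrix $t$-distribution \citep{dickey,dawid81,gupta}. The second is the predictive distribution of conjugate multivariate regression, and it remains in active use and study \citep{thompson,gaunt}.

At higher orders the literature has mostly followed the first route. Tensor elliptical distributions were studied by \citet{arashi} and \citet{llosa}. \citet{wzm} based a high-dimensional tensor response regression on the tensor $t$-distribution with one latent scale. Their Proposition~1 shows that this family is closed under mode-wise linear maps and under reshaping. In comparing it with the matrix $t$-distribution, they note that they know of no simple way to carry the latter to higher orders. One can also put an inverse Wishart prior on the covariance of every mode \citep{hoff}, but this construction is not designed to have matrix $t$ slices.

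It is natural to ask whether the family of \citet{wzm} can be improved on this point. Requiring the vectorized tensor to be multivariate $t$ determines their family, so that property must be given up. The substantive question concerns closure under mode-wise linear maps, which is part (c) of their proposition. Is there a family with this property whose slices are classical matrix $t$ in every orientation? If not, how close can one get? The standard member of any such family is \emph{rotatable}: its law is unchanged by an orthogonal transformation of each mode. We answer both questions over all rotatable laws, for fixed order and degrees of freedom and for large dimensions. There are three contributions.

First, we prove a lower bound and give an example that attains it. As all dimensions grow, every rotatable tensor of order $M\ge 3$ has an orientation in which its slices are at total variation distance at least $1-\lfloor M^2/4\rfloor/\binom M2-o(1)$ from the matrix $t$-distribution. A mixture of reshaped matrix $t$ variables achieves this constant. No density or moment is assumed.

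Second, we characterize the exact partial extensions. Regard the modes as vertices and the orientations of slices as edges. In large dimensions, the slices of a rotatable tensor can be exactly matrix $t$ on a given set of edges if and only if that set contains no odd cycle.

Third, we isolate the reason for the lower bound in a statement about arbitrary deterministic three-way tensors. The singular values of a large matrix $t$ variable decay like $1/r$ in the index $r$, and their smoothed counting function has bounded variance. We show that the Gaussian contractions of one tensor cannot imitate this behavior in all three modes.

We know of no earlier impossibility result or lower bound for this extension problem. The closest work is of two kinds. Infinite rotatable arrays were classified by \citet{aldous} at order two, following \citet{dawid78}, and by \citet{kallenberg} at all orders. Those representations do not say which laws can occur together as slices. \citet{briet} proved inequalities between the maximal slice ranks of a tensor in different directions. Our obstruction is similar in spirit, but matrix $t$ slices have full rank, and it is the fluctuations of their singular values that matter.

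Several tools are borrowed. Lemma~\ref{lem:flanders} is an approximate form of the theorem of \citet{flanders} on spaces of low-rank matrices, and a variant of the noncommutative Khintchine inequalities of \citet{lpp} and \citet{pr}. Proposition~\ref{prop:rigid} uses loop equations \citep{johansson,bmp}; rigidity at the hard edge is a known phenomenon \citep[e.g.,][]{bufetov}. Detecting fluctuations by a slight rescaling of many coordinates is an idea developed by \citet{chatterjee}. We prove the versions that we need.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:cut} gives the construction. The lower bounds are stated in Section~\ref{sec:theory}, and Section~\ref{sec:dis} discusses their scope. All proofs are in the Appendices.

\section{Tensor notation and the matrix $t$-distribution}\label{sec:notation}

\subsection{Notation}

Tensors are written in bold, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For $\bY\in\R^{p_1\times\cdots\times p_M}$ we put $p_{\min}=\min_m p_m$ and use the following operations.
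\begin{itemize}
\item Mode products. $\llbracket\bY;G_1,\dots,G_M\rrbracket$ multiplies mode $m$ by $G_m$ for every $m$. When only some modes are affected, we write for example $G_iG_j\bY$, where the subscripts name the modes.
\item Contraction. Contracting mode $m$ with $v\in\R^{p_m}$ replaces each mode-$m$ fiber by its inner product with $v$.
\item Slices. For a pair of modes $e=\{i,j\}$, the slice $Y_e$ is the $p_i\times p_j$ matrix obtained by setting all other indices to one.
\end{itemize}
All projections are orthogonal, and $P^\perp=I-P$. The matrix $[A,B]$ places $A$ and $B$ side by side. The letter $\theta$, with or without indices, always denotes a standard normal vector.

\subsection{Matrix $t$-distribution and rotatable tensors}

For $\nu>0$, the standard matrix $t$-distribution $\MVT_{a,b}(\nu)$ has density proportional to
\[
\det(I_a+TT^\top)^{-(\nu+a+b-1)/2},\qquad T\in\R^{a\times b}.
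\]
We use the following classical facts \citep[Chapter 4]{gupta}. If $T\sim\MVT_{a,b}(\nu)$, then $T^\top\sim\MVT_{b,a}(\nu)$. If $O\in\R^{a'\times a}$ and $O'\in\R^{b'\times b}$ have orthonormal rows, then
\begin{equation}\label{eq:closure}
OTO'^\top\sim\MVT_{a',b'}(\nu).
\end{equation}
In particular, submatrices are matrix $t$, and each column is multivariate $t$ with $\nu$ degrees of freedom and scale matrix $I/\nu$.

\begin{definition}
A random tensor $\bY$ is rotatable if $\llbracket\bY;O_1,\dots,O_M\rrbracket$ has the same law as $\bY$ for all orthogonal matrices $O_1,\dots,O_M$. For such a tensor and $e=\{i,j\}$, let $\Delta_e(\bY)$ be the total variation distance between the law of $Y_e$ and $\MVT_{p_i,p_j}(\nu)$.
\end{definition}

Here total variation is the largest difference in probability over events. Parallel slices of a rotatable tensor have the same law, so one slice per orientation suffices.

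Suppose a family is indexed by a location and by scale matrices $\Sigma_1,\dots,\Sigma_M$ that transform in the usual way under mode-wise linear maps. Its member with location zero and identity scales is then rotatable. So is every centered normal mixture whose covariance prior, separable or not, is invariant under mode-wise rotations.

\section{The cut $t$-distribution}\label{sec:cut}

The construction is elementary. Its interest lies in the fact, shown in the next section, that it cannot be improved.

\begin{definition}
Let $S$ be a nonempty proper subset of $\{1,\dots,M\}$. We write $\bY\sim\CT(S,\nu)$ if the matricization of $\bY$, with rows indexed by the modes in $S$ and columns by the other modes, is standard matrix $t$ with $\nu$ degrees of freedom. The balanced cut $t$-distribution is the uniform mixture of $\CT(S,\nu)$ over all $S$ of size $\lfloor M/2\rfloor$.
\end{definition}

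Throughout, we write
\[
c_M=1-\lfloor M^2/4\rfloor\Big/\binom M2 .
\]

\begin{proposition}\label{prop:cut}
Let $\bY\sim\CT(S,\nu)$, with arbitrary dimensions.
\begin{enumerate}[(a)]
\item If every $O_m$ has orthonormal rows, then $\llbracket\bY;O_1,\dots,O_M\rrbracket\sim\CT(S,\nu)$. In particular, $\bY$ is rotatable.
\item If exactly one mode of $e$ lies in $S$, then $\Delta_e(\bY)=0$. Otherwise $\mathrm{vec}(Y_e)$ is multivariate $t$ with $\nu$ degrees of freedom and scale matrix $I/\nu$.
\item The balanced cut $t$-distribution is rotatable and has $\Delta_e\le c_M$ for every $e$.
\end{enumerate}
\end{proposition}

By (b), slices across the cut are classical matrix $t$, while slices within one side follow the tensor $t$-distribution of \citet{wzm}. Location and scale are added through $\boldsymbol\mu+\llbracket\bY;\Sigma_1^{1/2},\dots,\Sigma_M^{1/2}\rrbracket$. The resulting family is closed under mode-wise maps $G_m$ of full row rank. This follows from (a), because $G_m\Sigma_m^{1/2}=(G_m\Sigma_mG_m^\top)^{1/2}O_m$ for some $O_m$ with orthonormal rows.

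\section{Theoretical limits}\label{sec:theory}

\subsection{The distance to a full extension}

\begin{theorem}\label{thm:tv}
Fix $M\ge3$ and $\nu>0$. As $p_{\min}\to\infty$,
\[
\inf_{\bY}\ \max_e\Delta_e(\bY)\to c_M
\qquad\text{and}\qquad
\inf_{\bY}\ \binom M2^{-1}\sum_e\Delta_e(\bY)\to c_M,
\]
where $\bY$ ranges over all rotatable tensors in $\R^{p_1\times\cdots\times p_M}$ and $e$ over all pairs of modes. The balanced cut $t$-distribution attains both limits.
\end{theorem}

The constant is $1/3$ for $M=3,4$, is $2/5$ for $M=5,6$, and increases to $1/2$. The dimensions may grow at unrelated rates. The theorem covers the Cauchy case $\nu=1$ as well as the value $\nu=4$ recommended by \citet{wzm}. For a three-way image, an asymptotically optimal rotatable model picks one mode at random and makes the matricization along that mode matrix $t$.

\subsection{Exact partial extensions}

\begin{theorem}\label{thm:bip}
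Fix $M\ge3$ and $\nu>0$. There is $p_0=p_0(M,\nu)$ such that the following holds whenever $p_{\min}\ge p_0$. For a graph $H$ on $\{1,\dots,M\}$, a rotatable tensor with $\Delta_e(\bY)=0$ for every edge $e$ of $H$ exists if and only if $H$ is bipartite.
\end{theorem}

Thus, in large dimensions, every pattern of exact matrix $t$ slices that a rotatable law can achieve is achieved by a cut $t$-distribution. The obstruction can involve many modes at once. For a five-way tensor, the orientations $12,23,34,45,51$ are incompatible, although any four of them are compatible.

\subsection{Spectral rigidity in three directions}

For a matrix $A$ with singular values $s_1\ge s_2\ge\cdots$ and for $t>0$, define
\[
n_t(A)=\sum_l\frac{s_l^2}{s_l^2+t^2}.
\]
This is a smoothed count of the singular values above $t$, familiar as the effective degrees of freedom of ridge regression.

\begin{proposition}\label{prop:rigid}
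Let $T\sim\MVT_{a,b}(\nu)$ and $A=T/\sqrt{ab}$.
\begin{enumerate}[(a)]
\item For fixed $\nu$, the variables $\|A\|$ are tight, uniformly in $a$ and $b$.
\item If $N\ge1$ and $N^2\le\min(a,b)/2$, then, with $C_\nu$ depending only on $\nu$,
\[
\E\{n_{1/N}(A)-N\}^2\le C_\nu,\qquad \Prob\{n_{1/N}(A)\ge11N\}\le5e^{-N^2}.
\]
\end{enumerate}
\end{proposition}

The count is of size $N$ but fluctuates only by $O(1)$. This already separates the two $t$-distributions. For small fixed $t$, the ratio $n_{t/2}/n_t$ is near $2$ with high probability under the matrix $t$-distribution. For an equally normalized slice of the standard tensor $t$-distribution, $s_1\to0$ in probability and the ratio tends to $4$. That distribution therefore has $\Delta_e\to1$.

For $L\ge1$, let $\calG_L$ be the set of matrices $A$, of any size, such that
\begin{equation}\label{eq:G}
\|A\|^2\le\sqrt L
\qquad\text{and}\qquad
\int_{e^{-2L}}^1\Big|n_t(A)-\frac1t\Big|\Big(\frac1{\sqrt L}+\frac1{L^2t}\Big)dt\le1 .
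\end{equation}
By Proposition~\ref{prop:rigid}, a normalized matrix $t$ variable lies in $\calG_L$ with high probability when $L$ is large and its dimensions are large relative to $L$.

\begin{theorem}\label{thm:three}
For every $\delta\in(0,1)$ there is $L_0(\delta)$ with the following property. Let $L\ge L_0(\delta)$, let $\bA$ be a deterministic real three-way tensor of any dimensions, and let $A_m(v)$ be its contraction with $v$ in mode $m$. Then
\[
\min_{m=1,2,3}\Prob\{A_m(\theta)\in\calG_L\}<\delta .
\]
\end{theorem}

The idea of the proof is as follows. If all three contractions have singular values of order $1/r$, then $\bA$ is close to a sum of three blocks, each having two short sides of length about $N$ and one long side. Rescaling $N$ coordinates of $\theta$ by $1+o(N^{-1/2})$ hardly changes its law. If those coordinates mattered at scale $1/N$, the count $n_{1/N}$ would move by almost $\sqrt N$, which rigidity forbids. Hence each contraction must draw its singular values at this scale from the block whose long side is contracted. That block also appears in the other two contractions, where it is driven by a short side, and there it destroys rigidity.

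Theorem~\ref{thm:tv} follows because the orientations whose contractions fall in $\calG_L$ form a triangle-free graph with high probability. By the theorem of \citet{mantel}, such a graph has at most $\lfloor M^2/4\rfloor$ edges. Theorem~\ref{thm:bip} needs a separate argument, which uses the exponential bound in Proposition~\ref{prop:rigid} to carry a low-rank structure around an odd cycle.

\section{Discussion}\label{sec:dis}

The difficulty noted by \citet{wzm} is intrinsic. In large dimensions, closure under mode-wise linear maps is incompatible with matrix $t$ slices in all orientations. The slice distance can be lowered from the limiting value one of their family to $c_M$, and asymptotically no further. These results concern the error distribution. They do not alter the estimation theory under the tensor $t$ model.

Rotatability is essential to the spectral argument. Let $h_1,\dots,h_p$ be the columns of a Hadamard matrix and let $s_1,\dots,s_p$ be the singular values of an $\MVT_{p,p}(\nu)$ variable. Every coordinate slice of $p^{-1}\sum_ls_l\,h_l\circ h_l\circ h_l$, where $\circ$ is the outer product, has exactly these singular values. Its singular vectors are not uniformly distributed, so it is not matrix $t$. We do not know whether a large non-rotatable tensor can have all of its coordinate slices matrix $t$.

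Two further questions remain. We give no explicit value of $p_0$ and no rate in Theorem~\ref{thm:tv}. Also, for odd cycles of length at least five we exclude exact extensions, but we do not prove a total variation gap.

\appendix

\section{Preliminary lemmas}

For $0<u\le v\le\infty$, define
\[
\Phi_{u,v}(A)=\int_u^vn_t(A)\,dt,\qquad \Phi_u(A)=\Phi_{u,\infty}(A).
\]
We use the Gaussian Poincar\'e inequality: an $\ell$-Lipschitz function of $\theta$ has variance at most $\ell^2$.

\begin{lemma}\label{lem:basic}
Let $A$ and $B$ be matrices of compatible sizes, and let $\lambda\ge1$.
\begin{enumerate}[(a)]
\item $n_t(A)\le\|A\|^2/t^2$ and $n_t(A)\le n_t(\lambda A)=n_{t/\lambda}(A)\le\lambda^2n_t(A)$. Multiplying by a projection on either side does not increase $n_t$. Also $|n_t(A)-n_t(B)|\le\rank(A-B)$.
\item $n_t([A,B])\le n_t(A)+n_t(B)$. The functions $n_t^{1/2}$ and $\Phi_{u,v}^{1/2}$ are subadditive.
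\item $\Phi_u(A)\le\|A\|^2/u$, $\ u\,n_u(A)\le2\Phi_{u,2u}(A)$ and $\Phi_u(\lambda A)=\lambda\Phi_{u/\lambda}(A)$. The function $\Phi_u$ is convex.
\item $\lambda\Phi_u(B)\le\Phi_u(A)+\lambda^2\{\Phi_u([A,B])-\Phi_u(A)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition and the interlacing of singular values.

For (b), put $X=AA^\top$ and $Z=BB^\top$. Then $\tr\{X(X+Z+t^2I)^{-1}\}\le\tr\{X(X+t^2I)^{-1}\}$, and likewise for $Z$. Adding gives the first claim. For $0<\alpha<1$ we have $(A+B)(A+B)^\top\preceq X/\alpha+Z/(1-\alpha)$, and therefore $n_t(A+B)\le n_t(A)/\alpha+n_t(B)/(1-\alpha)$. Optimize over $\alpha$, either directly or after integrating in $t$.

The first three claims of (c) follow from (a) by integration. Moreover $\Phi_u(A)=\sum_lh(s_l)$, where $h(s)=s\arctan(s/u)$ is even and $h''(s)=2u^3/(s^2+u^2)^2>0$. A sum of an even convex function over the singular values is convex in the matrix.

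For (d), the function $\varphi(w)=\Phi_u([A,\sqrt wB])$ is concave on $[0,\infty)$, since it is an integral of traces of concave functions of $X+wZ$. Hence $\varphi(\lambda^2)\le\varphi(0)+\lambda^2\{\varphi(1)-\varphi(0)\}$. Finally, $\varphi(\lambda^2)\ge\Phi_u(\lambda B)\ge\lambda\Phi_u(B)$.
\end{proof}

The next lemma is a standard type of small-ball estimate.

\begin{lemma}\label{lem:small}
Let $f:\R^d\to[0,\infty)$ be even and convex, with $f(0)=0$ and $f(\lambda x)\le\lambda^2f(x)$ for $\lambda\ge1$. If $u>0$ and $\Prob\{f(\theta)\le u\}\ge\delta>0$, then $\E f(\theta)\le6u/\delta^3$.
\end{lemma}

\begin{proof}
Let $g$ be the seminorm with unit ball $\{f\le u\}$, so that $f\le u\max(1,g^2)$. Any $w$ with $|\langle w,\cdot\rangle|\le g$ satisfies $\Prob(|\langle w,\theta\rangle|\le1)\ge\delta$, and hence $\|w\|\le1/\delta$. Thus $g$ is $\delta^{-1}$-Lipschitz and $\mathrm{var}\,g(\theta)\le\delta^{-2}$. Since $\delta\{\E g(\theta)-1\}_+^2\le\mathrm{var}\,g(\theta)$, we get $\E g(\theta)\le2\delta^{-3/2}$ and $\E g(\theta)^2\le5\delta^{-3}$.
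\end{proof}

\begin{lemma}\label{lem:flanders}
Let $X(\theta)=\sum_c\theta_cX_c$, where $\theta_c$ are the coordinates of $\theta$ and $X_c$ are fixed real matrices. For every $t>0$ there are deterministic projections $P$ and $P'$ with
\[
\rank P+\rank P'+t^{-2}\sum_c\|P^\perp X_cP'^\perp\|^2\le24\,\E n_t(X(\theta)).
\]
\end{lemma}

\begin{proof}
Let $\theta'$ be an independent copy of $\theta$, and put $\zeta=(\theta+\mathrm i\theta')/\sqrt2$ and $Z=X(\zeta)$. Since $ZZ^*\preceq X(\theta)X(\theta)^\top+X(\theta')X(\theta')^\top$, we have $\E n_t(Z)\le2\E n_t(X(\theta))$.

Let $G=(t^2I+ZZ^*)^{-1}$ and $G'=(t^2I+Z^*Z)^{-1}$. Then $n_t(Z)=\sum_c\bar\zeta_c\tr(GZX_c^*)$. Complex Gaussian integration by parts, $\E(\bar\zeta_cg)=\E(\partial g/\partial\zeta_c)$, gives
\[
\E n_t(Z)=\sum_c\E\tr\{GX_c(I-Z^*GZ)X_c^*\}=t^2\sum_c\E\tr(GX_cG'X_c^*).
\]
At most $2n_t(Z)$ singular values of $Z$ exceed $t$. Let $P$ project onto the span of the real and imaginary parts of their left singular vectors, and define $P'$ from the right singular vectors. Both ranks are at most $4n_t(Z)$. Also $G\succeq P^\perp/(2t^2)$ and $G'\succeq P'^\perp/(2t^2)$. The left side of the claimed inequality therefore has expectation at most $12\E n_t(Z)$, and some value of $\zeta$ gives the result.
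\end{proof}

The left side in Lemma~\ref{lem:flanders} is jointly continuous in the matrices and the projections, and the projections range over a compact set. A minimizing pair can thus be chosen measurably, which lets us apply the lemma conditionally.

\section{Proofs of Propositions \ref{prop:cut} and \ref{prop:rigid}}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Let $T$ be the matricization that defines $\CT(S,\nu)$. The map in (a) multiplies $T$ on each side by a Kronecker product of the $O_m$. Such a product has orthonormal rows, so \eqref{eq:closure} applies. In (b), $Y_e$ is a submatrix of $T$ or $T^\top$ in the first case. In the second case its entries lie in a single row or column of $T$. For (c), a uniform set $S$ of size $\lfloor M/2\rfloor$ separates a given pair with probability $1-c_M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
(a) Let $\theta\in\R^a$ and $\theta'\in\R^b$ be independent of each other and of $T$, and put $Z=\theta^\top A\theta'$. Given $A$, the second moment of $Z$ is $\|A\|^2$ and the fourth is at most $9\|A\|^4$. The Paley--Zygmund inequality gives $\Prob(\|A\|>x)\le16\,\Prob(|Z|>x/2)$. By \eqref{eq:closure}, $Z$ has the law of $T_{11}\|\theta\|\|\theta'\|/\sqrt{ab}$, which is tight.

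(b) Assume $a\le b$ and put $\kappa=(\nu+a+b-1)/2$. Constants below depend only on $\nu$. The eigenvalues $y_1,\dots,y_a$ of $(TT^\top)^{-1}$ have joint density
\[
\pi(y)\propto\prod_{l<k}|y_l-y_k|\prod_ly_l^{\nu/2-1}(1+y_l)^{-\kappa}.
\]
Put $z=N^2/(ab)$ and $w_l=z/(y_l+z)$, so that $n:=n_{1/N}(A)=\sum_lw_l$. Our assumption gives $z\le1/2$, $zN\le1$ and $\kappa z\le\nu+1$. Define
\[
v_l=y_l(1+y_l)w_l=zy_l+(1-z)y_lw_l,\qquad \calD=-\sum_lv_l\partial_l,\qquad \Psi=\pi^{-1}\sum_l\partial_l(v_l\pi).
\]
As a function of $y_l$, the product $v_l\pi$ is absolutely continuous. It is $O(y_l^{\nu/2})$ at zero and $O(y_l^{(a-b-1)/2})$ at infinity. Integration by parts therefore gives
\begin{equation}\label{eq:loop}
\E(\Psi g)=\E(\calD g)
\end{equation}
for every smooth function $g$ of $w\in[0,1]^a$.

The function $\Psi$ is the sum of the four terms
\begin{align*}
\sum_l\partial_lv_l&=za+(1-z)\sum_lw_l^2,\\
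\sum_{l<k}\frac{v_l-v_k}{y_l-y_k}&=\frac{za(a-1)}2+\frac{1-z}2\Big(n^2-\sum_lw_l^2\Big),\\
\Big(\frac\nu2-1\Big)\sum_l\frac{v_l}{y_l}&=\Big(\frac\nu2-1\Big)\{za+(1-z)n\},\\
-\kappa\sum_l\frac{v_l}{1+y_l}&=-\kappa z(a-n).
\end{align*}
Hence
\[
\Psi=\frac{1-z}2\Big\{n^2+\sum_lw_l^2+(\nu-2)n\Big\}+\kappa zn-\frac{N^2}2 .
\]
In particular, $|2\Psi-(1-z)n^2+N^2|\le Cn$. Moreover $\calD w_l=w_l(1-w_l)\{z+(1-z)w_l\}$ lies in $[0,w_l]$. It follows that $0\le\calD n\le n$ and $\calD\Psi\le C(n^2+n)$.

Taking $g=1$ in \eqref{eq:loop} gives $\E n^2\le CN^2$. Taking $g=\Psi$ then gives $\E\Psi^2\le CN^2$, and so $\E\{(1-z)n^2-N^2\}^2\le CN^2$. Since $\sqrt{1-z}\,n+N\ge N$, we obtain $\E(\sqrt{1-z}\,n-N)^2\le C$. Together with $\E(zn)^2\le C$, this proves the first bound.

Taking $g=e^{Nn}$ gives $\E\{(\Psi-Nn)e^{Nn}\}\le0$. We have $\Psi-Nn\ge n^2/4-2Nn-N^2/2$. The right side is always at least $-5N^2$, and it is at least $N^2$ when $n\ge10N$. Thus $\E(e^{Nn};\,n\ge10N)\le5e^{10N^2}$. Markov's inequality gives the second bound.
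\end{proof}

\section{Proof of Theorem \ref{thm:three}}

Suppose the theorem fails for some $\delta$. Then there are tensors $\bA$, along a sequence $L\to\infty$, for which each event $\calE_m=\{A_m(\theta)\in\calG_L\}$ has probability at least $\delta$. Constants $C$ depend only on $\delta$, and all $o(\cdot)$ terms are deterministic. We say that a statement holds \emph{typically on $\calE_m$} if the probability that $\calE_m$ occurs and the statement fails tends to zero. Put
\[
N=e^L,\quad K=e^{\sqrt L},\quad \tau=\frac1N,\quad \sigma=\frac1{\sqrt NK^3},\quad \eta=\frac1{\sqrt NK^2},\quad \bar\sigma=\frac K{\sqrt N}.
\]
The factor $K$ dominates every power of $L$, while $\log K=o(L)$. By \eqref{eq:G}, every $A\in\calG_L$ satisfies, for $N^{-2}\le u\le v\le1$,
\begin{equation}\label{eq:onG}
|\Phi_{u,v}(A)-\log(v/u)|\le\min(\sqrt L,\,vL^2),\qquad |\Phi_u(A)-\log(1/u)|\le2\sqrt L .
\end{equation}

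\subsection*{Step 1: the block structure}

Apply Lemma~\ref{lem:small} to $\|A_m(\cdot)\|^2$ and to $\Phi_{N^{-2}}(A_m(\cdot))$. With Lemma~\ref{lem:basic}(c), this gives
\begin{equation}\label{eq:mean}
\|\bA\|^2\le CL,\qquad \E n_t(A_m(\theta))\le CL/t\quad\text{for }t\ge N^{-2}.
\end{equation}
Apply Lemma~\ref{lem:flanders} to each of the three contractions with $t=N^{-1/2}$. In each mode, add the two subspaces so obtained. This gives subspaces $U_m$ such that, with $\Pi_m$ the projection onto $U_m^\perp$,
\begin{equation}\label{eq:U}
\dim U_m\le CL\sqrt N,\qquad \|\Pi_i\Pi_j\bA\|^2\le CL/\sqrt N\quad(i\ne j).
\end{equation}
The same argument with $t=1/(NK)$ gives subspaces $U'_m$ of dimension at most $CLNK$, for which the corresponding squared norms are at most $CL/(NK)$.

For $\{i,j,m\}=\{1,2,3\}$, let $W_m$ be the span of
\begin{itemize}
\item the subspaces $U_m$ and $U_m'$;
\item the mode-$m$ fibers of $\Pi_i^\perp\Pi_j^\perp\bA$, which span at most $\dim U_i\dim U_j\le CL^2N$ dimensions;
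\item the leading $\lceil NK\rceil$ left singular vectors of the mode-$m$ matricization of $\bA$, or all of them if there are fewer.
\end{itemize}
Then $1\le\dim W_m\le NK^2$ for large $L$. Let $Q_m$ be the projection onto $W_m^\perp$, so that $Q_m\preceq\Pi_m$. We have
\begin{equation}\label{eq:Q}
\|Q_m\bA\|^2\le\frac{CL}{\sqrt N},\qquad \|Q_iQ_j\bA\|^2=o(\tau),\qquad \sup_{\|v\|\le1}\|A_m(Q_mv)\|^2=o(\tau).
\end{equation}
The first bound follows from \eqref{eq:U} and $Q_m\bA=Q_m\Pi_i\bA+Q_m\Pi_i^\perp\Pi_j\bA$. The second follows from $U'_m\subset W_m$. The supremum in the third is at most $\|\bA\|^2/(NK)$.

We record a reflection property. Let $Q\preceq Q_m$ be a projection, and write $x=Q^\perp\theta$ and $y=Q\theta$. Let $B(\cdot)$ be $A_m(\cdot)$, possibly multiplied on both sides by fixed projections. Put $F=\Phi_{u,v}(B(\cdot))^{1/2}$, where $\tau\le u\le v\le\infty$. By Lemma~\ref{lem:basic}(b,c) and \eqref{eq:Q}, the map $y\mapsto F(x+y)$ is Lipschitz with constant $o(1)$. Its variance given $x$ is therefore $o(1)$, uniformly in $x$. Since $F$ is even, $F(y-x)=F(x-y)$ has the same conditional law as $F(x+y)$. Hence
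\begin{equation}\label{eq:reflect}
\E\{F(y+x)-F(y-x)\}^2=o(1).
\end{equation}

\subsection*{Step 2: deleting few coordinates preserves the small singular values}

Fix a mode $m$ and a deterministic projection $Q\preceq Q_m$ with $\rank Q^\perp\le NK^3$. We claim that
\begin{equation}\label{eq:keep}
\Phi_{\tau,\sigma}(A_m(Q\theta))\ge L/2-o(L)\qquad\text{typically on }\calE_m .
\end{equation}
Write $A=A_m$, $x=Q^\perp\theta$ and $y=Q\theta$. Define the convex functions
\[
f(s)=\Phi_\tau(A(y+sx)),\qquad g(s)=\Phi_\sigma(A(y+sx)).
\]
On $\calE_m$, \eqref{eq:onG} gives $f(1)=L+O(\sqrt L)$ and $g(1)=L/2+O(\sqrt L)$.

We first bound $g(0)$ and $g(2)$. By \eqref{eq:Q}, $\E\Phi_{\bar\sigma}(A(y))\le\|Q_m\bA\|^2/\bar\sigma\le CL/K\to0$. On $\calE_m$ we have $\Phi_{\sigma,\bar\sigma}(A(y+x))\le5\sqrt L$. By \eqref{eq:reflect}, $\Phi_{\sigma,\bar\sigma}(A(y-x))\le6\sqrt L$ typically on $\calE_m$. Since $2A(y)=A(y+x)+A(y-x)$, subadditivity shows that $g(0)=o(L)$ typically on $\calE_m$. Next, $A(y+2x)=2A(\theta)-A(y)$, and $\Phi_\sigma(2A(\theta))=2\Phi_{\sigma/2}(A(\theta))=L+O(\sqrt L)$ on $\calE_m$. Subadditivity gives $g(2)\le L+o(L)$ typically on $\calE_m$.

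We now show that, typically on $\calE_m$,
\begin{equation}\label{eq:ray}
A(y+(1+\eta')x)\in\calG_L\quad\text{for some }\eta'\in[\eta,1].
\end{equation}
Condition on $y$ and $x/\|x\|$, and let $\mathcal I=\{r>0:A(y+rx/\|x\|)\in\calG_L\}$. Call $r\in\mathcal I$ bad if $\mathcal I$ does not meet $[(1+\eta)r,2r]$. Two bad points $r<r'$ in the same interval $[2^k,2^{k+1})$ satisfy $r'<(1+\eta)r$. Summing over $k$, the bad points in $(0,R]$ have Lebesgue measure at most $4\eta R$. The variable $\|x\|$ has a chi distribution, whose density is bounded by an absolute constant. Take $R=\sqrt NK^{7/4}$. The probability that $\|x\|$ is bad is then at most $C\eta R+NK^3/R^2=CK^{-1/4}+K^{-1/2}$. This proves \eqref{eq:ray}.

When $\calE_m$ and \eqref{eq:ray} both hold, \eqref{eq:onG} shows that the values of $f-g$ at $1$ and at $1+\eta'$ differ by at most $2\sigma L^2$. By convexity of $f$ and then of $g$,
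\[
f(1)-f(0)\le\frac{f(1+\eta')-f(1)}{\eta'}\le\frac{g(1+\eta')-g(1)}{\eta'}+\frac{2\sigma L^2}\eta\le g(2)-g(1)+\frac{2L^2}K .
\]
Thus $f(0)\ge L/2-o(L)$ typically on $\calE_m$. Subtracting $g(0)$ proves \eqref{eq:keep}.

\subsection*{Step 3: an off-diagonal block is negligible}

Regard $A_3(v)$ as a matrix with rows in mode $1$ and columns in mode $2$. We claim that
\begin{equation}\label{eq:off}
\E\Phi_\tau(\Pi_1A_3(\theta)Q_2)=o(L).
\end{equation}
Put $B(v)=\Pi_1A_3(v)\Pi_2$, $x=Q_3^\perp\theta$ and $y=Q_3\theta$. All bounds on random quantities in this step hold typically on $\calE_3$.

We have $\Phi_\tau(B(\theta))\le\Phi_{\tau,\bar\sigma}(A_3(\theta))+\|B(\theta)\|^2/\bar\sigma$. The last term has mean $o(1)$ by \eqref{eq:U}. Hence \eqref{eq:onG} and \eqref{eq:reflect} give
\begin{equation}\label{eq:upper}
\Phi_\tau(B(y\pm x))\le L/2+o(L).
\end{equation}
The rank of $A_3(y)-B(y)$ is at most $\dim U_1+\dim U_2=o(1/\sigma)$. So \eqref{eq:keep} and Lemma~\ref{lem:basic}(a) give $\Phi_\tau(B(y))\ge L/2-o(L)$. Also $\E\Phi_\tau(B(y)Q_2)\le\|Q_2Q_3\bA\|^2/\tau=o(1)$. By subadditivity, $\Phi_\tau(B(y)Q_2^\perp)\ge L/2-o(L)$. Convexity and \eqref{eq:upper} now yield
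\[
\Phi_\tau(B(\theta)Q_2^\perp)\ge2\Phi_\tau(B(y)Q_2^\perp)-\Phi_\tau(B(y-x)Q_2^\perp)\ge L/2-o(L).
\]
Comparing with \eqref{eq:upper}, we get $\Phi_\tau(B(\theta))-\Phi_\tau(B(\theta)Q_2^\perp)\le\epsilon L$ for a deterministic positive sequence $\epsilon\to0$.

The matrices $B(\theta)$ and $[B(\theta)Q_2^\perp,B(\theta)Q_2]$ have the same nonzero singular values. Lemma~\ref{lem:basic}(d) with $\lambda=\epsilon^{-1/2}$ gives $\Phi_\tau(B(\theta)Q_2)\le2\sqrt\epsilon L$. For large $L$ this bound holds with probability at least $\delta/2$. Since $B(\theta)Q_2=\Pi_1A_3(\theta)Q_2$, Lemma~\ref{lem:small} proves \eqref{eq:off}.

\subsection*{Step 4: the contradiction}

Put $\mu(t)=\E n_t(\Pi_1A_3(\theta)Q_2)$, which is at most $CL/t$ for $t\ge\tau$ by \eqref{eq:mean}. Let $t_k=2^k\tau$, for the integers $k\ge0$ with $t_k\le\sigma$. Lemma~\ref{lem:flanders} gives projections $P_{1,k}$ and $P_{2,k}$, on modes $1$ and $2$, such that
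\[
\rank P_{1,k}+\rank P_{2,k}+t_k^{-2}\|P_{1,k}^\perp P_{2,k}^\perp\Pi_1Q_2\bA\|^2\le24\mu(t_k).
\]
Let $Q$ project onto the orthogonal complement of the span of $W_2$ and the ranges of all the $P_{2,k}$. Then $Q\preceq Q_2$ and $\rank Q^\perp\le NK^2+CLN\le NK^3$.

Write $A_2(Q\theta)$ with rows in mode $1$. It differs from $P_{1,k}^\perp\Pi_1A_2(Q\theta)$ by a matrix of rank at most $\dim U_1+\rank P_{1,k}$. Since $Q=QP_{2,k}^\perp Q_2$, we also have
\[
\E\|P_{1,k}^\perp\Pi_1A_2(Q\theta)\|^2\le\|P_{1,k}^\perp P_{2,k}^\perp\Pi_1Q_2\bA\|^2 .
\]
Therefore $\E n_{t_k}(A_2(Q\theta))\le\dim U_1+24\mu(t_k)$. Summing over $k$ and using Lemma~\ref{lem:basic}(c) and \eqref{eq:off},
\begin{align*}
\E\Phi_{\tau,\sigma}(A_2(Q\theta))&\le\sum_kt_k\{\dim U_1+24\mu(t_k)\}\\
&\le2\sigma\dim U_1+48\,\E\Phi_\tau(\Pi_1A_3(\theta)Q_2)=o(L).
\end{align*}
By \eqref{eq:keep} with $m=2$, the left side is at least $\delta L/2-o(L)$. This contradiction proves the theorem.\qed

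\section{Proof of Theorem \ref{thm:tv}}\label{app:tv}

By Proposition~\ref{prop:cut}(c), it suffices to bound the average of the $\Delta_e$ from below. Let $\bY$ be rotatable, and let $\theta_m\in\R^{p_m}$, $m=1,\dots,M$, be independent of each other and of $\bY$. Put $\bA=\bY/\sqrt{p_1\cdots p_M}$. For $e=\{i,j\}$, let $A_e$ be the matrix obtained by contracting every mode $m\notin e$ of $\bA$ with $\theta_m$. By rotatability,
\begin{equation}\label{eq:rho}
A_e\ \overset d=\ \rho_e\frac{Y_e}{\sqrt{p_ip_j}},\qquad \rho_e=\prod_{m\notin e}\frac{\|\theta_m\|}{\sqrt{p_m}},
\end{equation}
where $\rho_e$ is independent of $Y_e$ and tends to one in probability.

Let $T\sim\MVT_{p_i,p_j}(\nu)$ be independent of $\rho_e$, and put $A=T/\sqrt{p_ip_j}$. Fix $L$. For large $p_{\min}$, Proposition~\ref{prop:rigid}(b) shows that the integral in \eqref{eq:G} has mean at most $C/\sqrt L$, with $C$ depending only on $\nu$. Since $|n_t(\rho_eA)-n_t(A)|\le|\rho_e^2-1|\,n_t(A)$, replacing $A$ by $\rho_eA$ changes the integral by a quantity that tends to zero in probability. Together with Proposition~\ref{prop:rigid}(a), this gives
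\[
\limsup_{p_{\min}\to\infty}\Prob(\rho_eA\notin\calG_L)\le\epsilon_L,
\]
where $\epsilon_L\to0$ as $L\to\infty$. By \eqref{eq:rho}, uniformly in the law of $\bY$,
\begin{equation}\label{eq:good}
\Prob(A_e\in\calG_L)\ge1-\Delta_e(\bY)-\epsilon_L-o(1).
\end{equation}

Fix $\delta\in(0,1)$ and $L\ge L_0(\delta)$. Consider the random graph on $\{1,\dots,M\}$ whose edges are the pairs $e$ with $A_e\in\calG_L$. Given three modes $i,j,k$, condition on $\bY$ and on $\theta_m$ for $m\notin\{i,j,k\}$. The matrices $A_{\{j,k\}}$, $A_{\{i,k\}}$ and $A_{\{i,j\}}$ are then the three Gaussian contractions of one fixed tensor. By Theorem~\ref{thm:three}, the triangle $ijk$ is present with probability at most $\delta$.

A triangle-free graph on $M$ vertices has at most $\lfloor M^2/4\rfloor$ edges \citep{mantel}. Hence
\[
\sum_e\Prob(A_e\in\calG_L)\le\lfloor M^2/4\rfloor+\binom M2\binom M3\delta .
\]
With \eqref{eq:good}, the average of the $\Delta_e(\bY)$ is at least $c_M-\binom M3\delta-\epsilon_L-o(1)$. Let $p_{\min}\to\infty$, then $L\to\infty$, and then $\delta\to0$.\qed

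\section{Proof of Theorem \ref{thm:bip}}

If $H$ is bipartite, take $\CT(S,\nu)$ with $S$ one side of a bipartition into nonempty sets.

For the converse, note that there are finitely many graphs on $M$ vertices. It is therefore enough to fix an odd cycle
\[
k,\ v_1,\ v_2,\ \dots,\ v_{2h},\ k
\]
and to rule out a sequence of rotatable tensors, with $p_{\min}\to\infty$, that have $\Delta_e=0$ on all of its edges. Suppose such a sequence exists. Below, an edge always means an edge of this cycle.

Define $\bA$ and $A_e$ as in Appendix~\ref{app:tv}, and write $A_{ij}$ when the rows are in mode $i$. Put $N=(p_{\min}/2)^{1/2}$ and $r=N^{0.9}$. We have $\E\rho_e^4\le3^M$ and $\Prob(\rho_e>2)\le Me^{-cp_{\min}}$ for some $c=c(M)>0$. By \eqref{eq:rho}, Lemma~\ref{lem:basic}(a) and Proposition~\ref{prop:rigid}(b), every edge $e$ satisfies
\begin{equation}\label{eq:three}
\E n_{1/N}(A_e)^2\le CN^2,\qquad \Prob\{n_{1/r}(A_e)>44r\}\le6e^{-r^2},\qquad \E n_{\sqrt D/N}(A_e)\ge\frac N{2\sqrt D},
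\end{equation}
for every fixed integer $D\ge1$ and all large $N$. In this appendix, constants $C$ depend only on $M$ and $\nu$, and limits are taken with $D$ fixed.

\begin{lemma}\label{lem:neg}
Let $e$ be an edge and $l\notin e$. Let $P_l$ be a random projection on mode $l$ with $\E\rank P_l=O(N)$. Assume that $\theta_l$ is independent of $(P_l,\bY,(\theta_m)_{m\ne l})$. Let $A_e[P_l]$ be $A_e$ with $\theta_l$ replaced by $P_l\theta_l$. Then $\E n_{1/N}(A_e[P_l])=o(N)$.
\end{lemma}

\begin{proof}
Put $\lambda=N/r$ and $\xi=\theta_l+\lambda P_l\theta_l$. Let $A_e^+$ be $A_e$ with $\theta_l$ replaced by $\xi$. Given $P_l$, $\bY$ and the other $\theta_m$, the density of $\xi$ with respect to the standard normal law is at most $\exp(\|P_l\xi\|^2/2)$. Also $\E\|P_l\xi\|^2=O(N^{1.2})=o(r^2)$. By \eqref{eq:three},
\[
\Prob\{n_{1/r}(A_e^+)>44r\}\le\Prob(\|P_l\xi\|>r)+6e^{r^2/2}e^{-r^2}\to0 .
\]
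So, with probability tending to one,
\[
n_{1/N}(A_e[P_l])=n_{1/r}(A_e^+-A_e)\le176r=o(N).
\]
Next, $2P_l\theta_l=\theta_l+(2P_l-I)\theta_l$, and both terms are conditionally standard normal. Hence $\E n_{1/N}(A_e[P_l])^2\le CN^2$. By the Cauchy--Schwarz inequality, the exceptional event contributes $o(N)$ to the mean.
\end{proof}

Take independent copies $\theta_k^{(1)},\dots,\theta_k^{(D)}$ of $\theta_k$. For distinct modes $i,j\ne k$, let $A_{ij}^{(d)}$ be $A_{ij}$ computed with $\theta_k^{(d)}$, and put
\[
J_{ij}=D^{-1/2}[A_{ij}^{(1)},\dots,A_{ij}^{(D)}].
\]
Call the ordered pair $(i,j)$ \emph{stable} if $\E n_{1/N}(J_{ij})\le CN+o(N)$ for every $D$, with $C$ independent of $D$. Informally, the leading column space of $A_{ij}$ then does not move when $\theta_k$ is resampled.

Define $J_{ij}[P_l]$ by replacing $\theta_l$ with $P_l\theta_l$ in each block. When $l=k$, each copy is replaced. If $\{i,j\}$ is an edge and Lemma~\ref{lem:neg} applies to each block, then Lemma~\ref{lem:basic}(b) gives $\E n_{1/N}(J_{ij}[P_l])=o(N)$. We combine this with the following consequence of Lemma~\ref{lem:basic}:
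\begin{equation}\label{eq:split}
n_t(X_1+X_2+X_3)\le2n_t(X_1)+\rank X_2+2\|X_3\|^2/t^2 .
\end{equation}
For three modes $i,j,l$, let $\bA_{ijl}$ be $\bA$ with every other mode $m$ contracted with $\theta_m$.

\subsection*{Step 1: the pair $(v_1,v_2)$ is stable}

Put $i=v_1$ and $j=v_2$. Contracting $\bA_{ijk}$ with $\theta_j$ gives $A_{ik}$, and $\{i,k\}$ is an edge. Apply Lemma~\ref{lem:flanders} conditionally on $\bA_{ijk}$. By \eqref{eq:three}, we obtain projections $P_i$ and $P_k$, which are functions of $\bA_{ijk}$, with
\[
\E\big(\rank P_i+\rank P_k+N^2\|P_i^\perp P_k^\perp\bA_{ijk}\|^2\big)\le CN .
\]
Write
\[
J_{ij}=J_{ij}[P_k]+P_iJ_{ij}[P_k^\perp]+P_i^\perp J_{ij}[P_k^\perp].
\]
Lemma~\ref{lem:neg} applies to the first term. The second has rank at most $\rank P_i$. The third has mean squared norm $\E\|P_i^\perp P_k^\perp\bA_{ijk}\|^2\le C/N$. Stability follows from \eqref{eq:split}.

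\subsection*{Step 2: stability propagates}

Let $(i,j)$ be stable and let $l\notin\{i,j,k\}$. We show two implications.
\begin{enumerate}[(i)]
\item If $\{j,l\}$ is an edge, then $(l,j)$ is stable.
\item If $\{i,l\}$ is an edge, then $(i,l)$ is stable.
\end{enumerate}
Stack the $D$ copies of $\bA_{ijl}$ along mode $j$ and divide by $\sqrt D$. This gives a $p_i\times Dp_j\times p_l$ tensor $\bC$. It is independent of $(\theta_i,\theta_j,\theta_l)$, and its contraction with $\theta_l$ is $J_{ij}$. Lemma~\ref{lem:flanders} gives projections $P_i$ on $\R^{p_i}$ and $R$ on $\R^{Dp_j}$, which are functions of $\bC$, with
\[
\E\big(\rank P_i+\rank R+N^2\|P_i^\perp R^\perp\bC\|^2\big)\le CN+o(N).
\]

For (i), contracting $\bC$ with $\theta_i$ gives $J_{lj}$, up to transposition. Write
\[
J_{lj}=J_{lj}[P_i]+J_{lj}[P_i^\perp]R+J_{lj}[P_i^\perp]R^\perp .
\]
Lemma~\ref{lem:neg} applies to the first term. The second has rank at most $\rank R$. The third has mean squared norm $\E\|P_i^\perp R^\perp\bC\|^2$. Now use \eqref{eq:split}.

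For (ii), split each vector in the range of $R$ into its $D$ blocks, and let $P_j$ project onto the span of all these blocks. Then $\rank P_j\le D\rank R$ and $I_D\otimes P_j^\perp\preceq R^\perp$. Write
\[
J_{il}=J_{il}[P_j]+P_iJ_{il}[P_j^\perp]+P_i^\perp J_{il}[P_j^\perp].
\]
Since $D$ is fixed, $\E\rank P_j=O(N)$, and Lemma~\ref{lem:neg} applies to the first term. The second has rank at most $\rank P_i$. The third has mean squared norm at most $\E\|P_i^\perp R^\perp\bC\|^2$. Again use \eqref{eq:split}.

Alternating (i) and (ii) shows that $(v_1,v_2),(v_3,v_2),(v_3,v_4),\dots,(v_{2h-1},v_{2h})$ are all stable.

\subsection*{Step 3: closing the cycle}

Put $i=v_{2h-1}$ and $j=v_{2h}$. Then $(i,j)$ is stable and $\{j,k\}$ is an edge. Let $X_1,\dots,X_{p_k}$ be the $p_i\times p_j$ slices of $\bA_{ijk}$. Given $\bA_{ijk}$, the matrix $J_{ij}$ is linear in $(\theta_k^{(1)},\dots,\theta_k^{(D)})$. The coefficient of the $c$th coordinate of $\theta_k^{(d)}$ has $D^{-1/2}X_c$ in block $d$ and zeros elsewhere.

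Apply Lemma~\ref{lem:flanders} to this representation. It gives projections $P_i$ on $\R^{p_i}$ and $R$ on $\R^{Dp_j}$, which are functions of $\bA_{ijk}$, with
\[
\E\Big[\rank P_i+\rank R+N^2\sum_c\tr\{P_i^\perp X_c(I-\bar R)X_c^\top\}\Big]\le CN+o(N).
\]
Here $\bar R$ is the average of the $D$ diagonal blocks of $R$. It satisfies $0\preceq\bar R\preceq I$ and $\tr\bar R=(\rank R)/D$.

Let $P_j$ be the spectral projection of $\bar R$ for the interval $[1/2,1]$. Then $\rank P_j\le2\tr\bar R$ and $P_j^\perp\preceq2(I-\bar R)$. For large $N$ it follows that
\[
\E\rank P_j\le CN/D,\qquad \E\|P_i^\perp P_j^\perp\bA_{ijk}\|^2\le C/N .
\]
Write
\[
A_{jk}=A_{jk}[P_i]+P_jA_{jk}[P_i^\perp]+P_j^\perp A_{jk}[P_i^\perp],
\]
and apply \eqref{eq:split} with $t=\sqrt D/N$. Since $n_t\le n_{1/N}$, Lemma~\ref{lem:neg} controls the first term. We obtain
\[
\E n_{\sqrt D/N}(A_{jk})\le CN/D+o(N).
\]
By \eqref{eq:three}, the left side is at least $N/(2\sqrt D)$. Since $C$ does not depend on $D$, this is impossible for $D>4C^2$.\qed

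\end{document}
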